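# Directional Derivatives of Value Functions and the Dimension of Multiplier Sets in Parametric Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Bondarevsky, Leschov and Minchenko computed the first and the lower second directional derivative of a value function under a relaxed directional Mangasarian–Fromovitz condition and a strong second-order sufficient condition. For inf-compact problems with $C^2$ data and $n$ parameters, we determine the order of degeneracy that these derivatives can reflect. We construct a second derivative that can occur, when both conditions hold in all directions, only if some multiplier set has dimension at least $n^2/27-1$. Conversely, on the directions where the conditions hold, both derivatives of any problem are reproduced by a problem that satisfies the conditions and has multiplier sets of dimension below $8(n+3)^2$. If the reproducing problem need not satisfy the relaxed condition, dimension $8n+8$ suffices. We also describe exactly the sets of directions on which the two conditions can hold, and the derivatives that can occur on them.

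**Keywords** Nonlinear programming · Value function · Directional derivatives · Lagrange multipliers · Semialgebraic sets

**Mathematics Subject Classification** 90C31 · 49J52 · 14P10

## 1 Introduction

Directional derivatives of the value function measure how an optimization problem reacts to a change of its data [2,3]. When the active gradients are linearly independent and a second-order condition holds, the second derivative is found from a quadratic program [4]. Shapiro [5] and Auslender and Cominetti [6] allowed nonunique multipliers. Under Mangasarian–Fromovitz type assumptions and a strong second-order sufficient condition ($SSOSC_{\bar x}$), they obtained a min–max formula for this derivative.

Bondarevsky, Leschov and Minchenko [1] proved the formula, for the lower second derivative, under the *relaxed Mangasarian–Fromovitz condition in the direction* $\bar x$ ($RMF_{\bar x}$). This is a directional form of the constant rank condition studied in [7,8]. Later work includes first-order estimates for set-constrained problems [9] and second-order formulas for strongly stable problems with nonunique multipliers [10].

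These results treat one direction at a time. We ask what the hypotheses of [1] imply about the derivatives as functions of the direction, and how far the min–max formula can be simplified. With $n$ parameters, the first-order formula sees a multiplier only through a vector of $\mathbb R^n$. The second-order formula sees the full Hessian of the Lagrangian, whose size is not bounded in terms of $n$. It is therefore not evident that the degeneracy reflected in the second derivative admits any bound in terms of $n$.

We show that the bound exists and has order $n^2$. All problems below are inf-compact and have $C^2$ data. A direction $\bar x$ is called admissible if $RMF_{\bar x}$ and $SSOSC_{\bar x}$ hold at every solution.

For $n\ge3$ we give a second derivative that forces a multiplier set of dimension at least $n^2/27-1$ in every problem that has this derivative and for which all directions are admissible. On the other hand, the derivatives of an arbitrary problem in its admissible directions are also those of a polynomial problem with multiplier sets of dimension below $8(n+3)^2$. This problem satisfies the classical Mangasarian–Fromovitz constraint qualification (*MFCQ*) and $SSOSC_{\bar x}$ for all $\bar x$. The quadratic growth is caused by the regularity requirement: if only $SSOSC_{\bar x}$ is required of the new problem, a linear bound holds.

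We also characterize the triples formed by the set of admissible directions and the two derivatives on it. The relaxed condition produces many new sets of directions, but every pair of derivatives that it produces already occurs under *MFCQ*.

The closest representation results known to us are the liftings of semialgebraic functions by Lasserre and Putinar [11], and their realization as values of polynomial bilevel programs by Bolte et al. [12]. Neither controls regularity or multiplier sets. Our lower bound compares Taylor expansions of a semialgebraic lifting at a generic point, an idea used for semidefinite lifts by Scheiderer [13] and Fawzi (see [14]). Our upper bound uses two classical tools, resolution of singularities [15] and exact penalization of Lipschitz functions [16]. The additional step is to make the number of quadratic constraints independent of the degrees involved.

Section 2 recalls the results of [1] and derives necessary conditions on the admissible directions and the derivatives. Section 3 proves the lower bound (Theorem 3.1). Section 4 describes semialgebraic sets and functions by few quadratic forms. Section 5 proves the upper bound (Theorem 5.1) and the characterization (Theorem 5.2).

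## 2 Admissible Directions and the Form of the Derivatives

For $x\in\mathbb R^n$, consider the minimization of $f(x,y)$ over
$$F(x)=\{y\in\mathbb R^m:\ h_i(x,y)\le0,\ i\in I,\quad h_i(x,y)=0,\ i\in I_0\},$$
where $I,I_0$ are finite and all functions are of class $C^2$. Let $\varphi(x)$ be the optimal value and $\omega(x)$ the solution set. The reference parameter is $0$.

The word *problem* always includes inf-compactness: $F(0)\ne\varnothing$, and for some $\alpha>\varphi(0)$ the sets $\{y\in F(x):f(x,y)\le\alpha\}$ lie in one bounded set for all $x$ near $0$. Put
$$\varphi'(0;\bar x)=\lim_{t\downarrow0}\frac{\varphi(t\bar x)-\varphi(0)}t,\qquad D^2_+\varphi(0;\bar x)=\liminf_{t\downarrow0}\frac{\varphi(t\bar x)-\varphi(0)-t\varphi'(0;\bar x)}{t^2/2}.$$
We write $\varphi''(0;\bar x)$ when the lower limit is a limit.

Let $y^0\in\omega(0)$, $z^0=(0,y^0)$ and $\bar z=(\bar x,\bar y)$. Denote by $I(z^0)$ the set of active inequalities, by $L=f+\sum\lambda_ih_i$ the Lagrangian, and by $\Lambda(z^0)$ the polyhedron of Lagrange multipliers. Set
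$$\Gamma(z^0;\bar x)=\{\bar y:\ \langle\nabla h_i(z^0),\bar z\rangle\le0,\ i\in I(z^0),\quad \langle\nabla h_i(z^0),\bar z\rangle=0,\ i\in I_0\}.$$
We also use the following sets:

- $I^a(z^0,\bar x)$ consists of the $i\in I(z^0)$ whose inequality is an equality on all of $\Gamma(z^0;\bar x)$. These constraints are called *essentially active*.
- $\Gamma^*(z^0;\bar x)$ is the set of minimizers of $\langle\nabla f(z^0),\bar z\rangle$ over $\Gamma(z^0;\bar x)$.
- $\Lambda^2(z^0;\bar x)$ is the set of maximizers of $\langle\nabla_xL(z^0,\lambda),\bar x\rangle$ over $\Lambda(z^0)$.
- $D(z^0)=\{d\in\Gamma(z^0;0):\langle\nabla_yf(z^0),d\rangle\le0\}$ is the critical cone.

The linear programs that define $\Gamma^*$ and $\Lambda^2$ are dual to each other.

**Definition 2.1** The condition $RMF_{\bar x}$ [1] holds at $z^0$ if $\Gamma(z^0;\bar x)\neq\varnothing$ and the vectors
$$\begin{pmatrix}\nabla_yh_i(z)\\ \langle\nabla_xh_i(z),\bar x\rangle\end{pmatrix},\qquad i\in I_0\cup I^a(z^0,\bar x),\tag{1}$$
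have constant rank for $z$ near $z^0$. The condition $SSOSC_{\bar x}$ [5] holds at $z^0$ if $\Lambda(z^0)\ne\varnothing$ and
$$\sup_{\lambda\in\Lambda^2(z^0;\bar x)}\langle d,\nabla^2_{yy}L(z^0,\lambda)d\rangle>0\qquad\text{for all }d\in D(z^0)\setminus\{0\}.\tag{2}$$
A vector $\bar x$ is *admissible* if both conditions hold for every $y^0\in\omega(0)$. The set of admissible vectors is denoted by $E$.

Recall that *MFCQ* implies $RMF_{\bar x}$ for all $\bar x$.

**Proposition 2.1** ([1, Lemma 3.2 and Theorem 4.1]) *Let $\bar x\in E$. For every $y^0\in\omega(0)$ and $\bar y\in\Gamma(z^0;\bar x)$ there is a vector $\bar v$ such that the number*
$$\langle\nabla_yh_i(z^0),\bar v\rangle+\tfrac12\langle\bar z,\nabla^2h_i(z^0)\bar z\rangle\tag{3}$$
*is zero for $i\in I_0$, and is nonpositive for those $i\in I(z^0)$ with $\langle\nabla h_i(z^0),\bar z\rangle=0$. Moreover,*
$$\varphi'(0;\bar x)=\min_{y^0\in\omega(0)}\ \max_{\lambda\in\Lambda(z^0)}\langle\nabla_xL(z^0,\lambda),\bar x\rangle,\tag{4}$$
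$$D^2_+\varphi(0;\bar x)=\inf_{y^0\in\omega(0,\bar x)}\ \inf_{\bar y\in\Gamma^*(z^0;\bar x)}\ \sup_{\lambda\in\Lambda^2(z^0;\bar x)}\langle\bar z,\nabla^2L(z^0,\lambda)\bar z\rangle,\tag{5}$$
*where $\omega(0,\bar x)$ is the set of minimizers in (4).*

It is assumed in [1] that $\omega(t\bar x)$ is nonempty and uniformly bounded for small $t\ge0$. Here this follows from inf-compactness, because [1, Theorem 2.1] provides points of $F(t\bar x)$ that tend to $y^0$.

In what follows, polyhedral cones are closed and convex, and faces are nonempty.

**Definition 2.2** A subset of $\mathbb R^n$ is *facial* if it has the form
$$S\cap\bigcup_{G\in\mathcal G}(V_G\cap\operatorname{ri}G).\tag{6}$$
Here $S$ is a nonempty finite union of polyhedral cones, and $\mathcal G$ is any set of faces of a polyhedral cone $K$. The $V_G$ are linear subspaces, given for all faces of $K$, such that $V_G\subset V_H$ whenever $G\subset H$.

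**Lemma 2.1** *The set $E$ is facial. If $E\ne\varnothing$, then $\omega(0)$ is finite.*

*Proof* The empty set is facial, so let $E\neq\varnothing$. Condition (2) implies the classical second-order sufficient condition. Hence every point of the compact set $\omega(0)$ is a strict local minimizer, and $\omega(0)$ is finite. Let $K$ be the polyhedral cone of those $\bar x$ for which all the sets $\Gamma(z^0;\bar x)$ are nonempty. Fix $y^0$.

Let $H$ be a face of $K$, $\bar x\in\operatorname{ri}H$ and $\bar x'\in H$. Then $\bar x=\varepsilon\bar x'+\bar x''$ with $\varepsilon>0$ and $\bar x''\in H$, and
$$\varepsilon\Gamma(z^0;\bar x')+\Gamma(z^0;\bar x'')\subset\Gamma(z^0;\bar x).$$
Therefore $I^a(z^0,\bar x)\subset I^a(z^0,\bar x')$. Thus the index set in (1) has a constant value $J(H)$ on $\operatorname{ri}H$, and $J(H)\subset J(G)$ for $G\subset H$.

Let $\bar x\in\operatorname{ri}G$ and $J=J(G)$. Since $\Gamma(z^0;\bar x)\ne\varnothing$, the rank of (1) at $z^0$ equals that of the Jacobian $\nabla_yh_J(z^0)$. By lower semicontinuity of rank, $RMF_{\bar x}$ holds at $z^0$ exactly when both of the following hold:

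(a) $\nabla_yh_J(z)$ has constant rank near $z^0$;

(b) $\nabla_xh_J(z)\bar x$ lies in the range of $\nabla_yh_J(z)$ for all $z$ near $z^0$.

Property (a) depends only on $G$. The vectors $\bar x\in\mathbb R^n$ with property (b) form a subspace, which can only grow when $J$ shrinks. Let $\mathcal G$ consist of the faces satisfying (a) for all $y^0$, and let $V_G$ be the intersection of these subspaces over $y^0$.

Finally, call a face $\Lambda'$ of $\Lambda(z^0)$ good if (2) holds with $\Lambda'$ in place of $\Lambda^2(z^0;\bar x)$. For $\bar x\in K$, the set $\Lambda^2(z^0;\bar x)$ is a face, so (2) holds exactly when it contains a good face. Each set $\{\bar x:\Lambda'\subset\Lambda^2(z^0;\bar x)\}$ is a polyhedral cone. Taking the union over good faces, and then the intersection over $y^0$, gives $S$. □

A *cell* is the relative interior of a polyhedral cone. We call a function $g$ on a semialgebraic cone $X$ *tame* if it is semialgebraic, is positively homogeneous of degree two, and for some constant $c_0$ satisfies
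$$|g(x)-g(x')|\le c_0(|x|+|x'|)\,|x-x'|,\qquad x,x'\in X.\tag{7}$$

**Definition 2.3** Functions $\psi_1,\psi_2:\mathbb R^n\to\mathbb R$ form a *cellular pair* if $\psi_1$ is continuous and $\mathbb R^n$ has a finite partition into cells on each of which $\psi_1$ is linear and $\psi_2$ is tame.

No relation is imposed between the values of $\psi_2$ on different cells.

**Lemma 2.2** *The derivatives $\varphi'(0;\cdot)$ and $D^2_+\varphi(0;\cdot)$ agree on $E$ with a cellular pair. The partition can be chosen so that $E$ is a union of cells and, on each of them, $D^2_+\varphi(0;\cdot)$ is the minimum of finitely many functions*
$$\theta(\bar x)=\min_{\bar y:\,(\bar x,\bar y)\in T}\Psi(\bar x,\bar y),\qquad\Psi(\bar z)=\max_{\lambda\in A}\langle\bar z,\nabla^2L(z^0,\lambda)\bar z\rangle.\tag{8}$$
*Here $y^0\in\omega(0)$, the set $A\subset\Lambda(z^0)$ is finite, $T$ is a polyhedral cone, and the minimum is attained.*

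*Proof* Let $E\neq\varnothing$. Write $\Lambda(z^0)=\operatorname{conv}A(y^0)+\Lambda_0(z^0)$, where $A(y^0)$ is finite and $\Lambda_0(z^0)$ is the recession cone. For $\mu\in\Lambda_0(z^0)$ and $\bar y\in\Gamma(z^0;\bar x)$ we have $\sum\mu_i\nabla_yh_i(z^0)=0$ and
$$\sum\mu_i\langle\nabla_xh_i(z^0),\bar x\rangle=\sum\mu_i\langle\nabla h_i(z^0),\bar z\rangle\le0.\tag{9}$$
Every term of the second sum is nonpositive. By (4), $\varphi'(0;\cdot)$ agrees on $E$ with
$$\psi_1(\bar x)=\min_{y^0}\max_{\lambda\in A(y^0)}\langle\nabla_xL(z^0,\lambda),\bar x\rangle.$$

Partition $\mathbb R^n$ by the signs of the pairwise differences of these linear forms, and of finitely many forms describing the sets in (6). Fix a cell $C\subset E$. The set $\omega(0,\bar x)$ is constant on $C$. For each $y^0$ in it, so is the set $A$ of maximizers in $A(y^0)$.

Let $\bar x\in C$. The set $\Lambda^2(z^0;\bar x)$ is the sum of $\operatorname{conv}A$ and the cone of those $\mu$ that give equality in (9). For such $\mu$, an inequality index with $\mu_i>0$ has $\langle\nabla h_i(z^0),\bar z\rangle=0$. Multiplying (3) by $\mu_i$ and summing gives
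$$\sum\mu_i\langle\bar z,\nabla^2h_i(z^0)\bar z\rangle\le0\qquad\text{for all }\bar y\in\Gamma(z^0;\bar x).$$
Replace $\bar y$ by $\bar y+td$, where $d\in D(z^0)$, and let $t\to\infty$. The same inequality follows for $\bar z=(0,d)$. Hence the suprema in (2) and (5) are maxima over $A$. In particular, $\Psi(0,d)\ge\gamma|d|^2$ on $D(z^0)$ for some $\gamma>0$.

Fix $\lambda^*\in A$ and put
$$T=\{\bar z:\ \bar y\in\Gamma(z^0;\bar x),\ \ \langle\nabla f(z^0),\bar z\rangle\le\langle\nabla_xL(z^0,\lambda^*),\bar x\rangle\}.$$
By duality, the fibre of $T$ over $\bar x\in C$ is $\Gamma^*(z^0;\bar x)\neq\varnothing$. Its fibre over $0$ is $D(z^0)$. By Hoffman's bound [17], the nonempty fibres depend on $\bar x$ in a Lipschitz way in the Hausdorff distance, say with constant $\kappa$.

Thus the fibre over $\bar x\in C$ contains a point of norm at most $\kappa|\bar x|$. Each of its points $\bar y$ lies within $\kappa|\bar x|$ of some $d\in D(z^0)$, so that
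$$\Psi(\bar x,\bar y)\ge\gamma|d|^2-c(|d|+|\bar x|)|\bar x|.$$
Consequently the minimum in (8) is attained, at a point with $|\bar y|\le c'|\bar x|$. Comparing this point with the nearest point of the fibre over $\bar x'\in C$ proves (7) for $\theta$.

The function $\theta$ is homogeneous of degree two, and it is semialgebraic by the Tarski–Seidenberg theorem. A finite minimum of tame functions is tame. It remains to put $\psi_2=D^2_+\varphi(0;\cdot)$ on $E$ and $\psi_2=0$ elsewhere. □

## 3 Lower Bound on the Dimension of the Multiplier Set

Let $n\ge3$, $j=\lfloor n/3\rfloor$ and $k=n-j-1$. Write $x=(u,v,s)\in\mathbb R^k\times\mathbb R^j\times\mathbb R$.

**Lemma 3.1** *There are linearly independent cubic forms $c_1,\dots,c_j$ on $\mathbb R^k$ with the following property. If*
$$c_i=\sum_{l=1}^r\ell_{il}\,q_l,\qquad i=1,\dots,j,\tag{10}$$
*with linear forms $\ell_{il}$ and quadratic forms $q_l$, then $r\ge n^2/27$.*

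*Proof* The space of $j$-tuples of cubic forms has dimension $jk(k+1)(k+2)/6$. The tuples (10) form the image of a polynomial map defined on a space of dimension $r(jk+k(k+1)/2)$. This image has measure zero if
$$r<r_0:=\frac{j(k+1)(k+2)}{3(2j+k+1)}.$$
The linearly dependent tuples also have measure zero, since $j\le k$. Choose a tuple outside these finitely many sets.

Write $n=3j+e$ with $e\in\{0,1,2\}$. Then $r_0\ge n^2/27$, because
$$9j(2j+e)(2j+e+1)-(3j+e)^2(4j+e)=(3e+18)j^2+(9e-e^2)j-e^3>0.\qquad\square$$

Fix such forms and define
$$g_i(x)=s^2v_i-c_i(u),\qquad\chi(x)=\max_{1\le i\le j}\frac{|g_i(x)|}{|x|},\qquad\chi(0)=0.$$
The gradient of $g_i(x)/|x|$ is $O(|x|)$, so $\chi$ is tame on $\mathbb R^n$. Theorem 5.1 will show that $\chi/2$ is the value function of a polynomial problem that satisfies *MFCQ*, has $E=\mathbb R^n$, and has a unique solution at $0$.

**Theorem 3.1** *Suppose that all directions in an open neighbourhood $O$ of $(u,v,s)=(0,0,1)$ are admissible for some problem, and that $D^2_+\varphi(0;\cdot)=\chi$ on $O$. Then*
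$$\dim\Lambda(z^0)\ge\frac{n^2}{27}-1\qquad\text{for some }y^0\in\omega(0).$$

*Proof* We use three standard facts [18]:

- In a finite semialgebraic cover of an open ball, some member has interior points.
- A semialgebraic multivalued mapping with nonempty values has a semialgebraic selection.
- A semialgebraic map on an open ball is of class $C^1$ on some smaller ball.

Put $x(u)=(u,c_1(u),\dots,c_j(u),1)$, so that $\chi(x(u))=0$. The components of $x(u)$ are linearly independent polynomials. Hence no nonzero linear form vanishes on $x(U)$ for a nonempty open set $U$. There is therefore an open ball $U$ with $x(U)\subset O\cap C$, where $C\subset E$ is an open cell of the partition in Lemma 2.2.

After shrinking $U$, one of the functions $\theta$ in (8) vanishes on $x(U)$. Also $\theta\ge\chi$ on $O\cap C$. Let $y^0,A,T,\Psi$ be its data, and choose a semialgebraic minimizer $z(u)=(x(u),y(u))\in T$. Shrinking $U$ again, we may assume that:

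- $z(u)$ is of class $C^1$;
- $z(u)$ lies in the relative interior of a fixed face of $T$, whose linear span we call $W$;
- the set $A'\subset A$ of maximizers in $\Psi(z(u))$ is constant.

Choose a basis $B_1,\dots,B_r$ of the span of the matrices $\nabla^2L(z^0,\lambda)$, $\lambda\in A'$. The Hessian is affine in $\lambda$, so $r\le\dim\Lambda(z^0)+1$. Since $\Psi(z(u))=0$,
$$\langle B_lz(u),z(u)\rangle=0,\qquad u\in U,\quad l=1,\dots,r.\tag{11}$$

For $\bar z\in W$ near $z(u)$ we have
$$\Psi(\bar z)\ge\theta(\bar x)\ge\chi(\bar x)\ge g_i(\bar x)/|\bar x|,$$
with equality at $z(u)$. Apply the necessary optimality condition for a finite maximum of smooth functions on $W$. It shows that a convex combination of the vectors $2\nabla^2L(z^0,\lambda)z(u)$, $\lambda\in A'$, defines the same functional on $W$ as $(\nabla g_i(x(u))/|x(u)|,0)$. Thus there are numbers $\mu_{il}(u)$ with
$$\sum_{l=1}^r\mu_{il}(u)\langle B_lz(u),\bar z\rangle=\langle\nabla g_i(x(u)),\bar x\rangle\qquad\text{for all }\bar z\in W.\tag{12}$$
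We choose them semialgebraic and, after a last shrinking of $U$, of class $C^1$.

Let $u'=u+\delta\in U$. Euler's identity gives $\langle\nabla g_i(x(u)),x(u)\rangle=0$, and so
$$\langle\nabla g_i(x(u)),x(u')\rangle=c_i(u')-c_i(u)-\langle\nabla c_i(u),\delta\rangle.$$
Write (12) at $u'$ with $\bar z=z(u)$, and subtract (12) at $u$ with $\bar z=z(u')$. The matrices $B_l$ are symmetric, so
$$\sum_l\big(\mu_{il}(u')-\mu_{il}(u)\big)\langle B_lz(u),z(u')\rangle=\langle\nabla c_i(u)+\nabla c_i(u'),\delta\rangle-2\big(c_i(u')-c_i(u)\big).\tag{13}$$
Expanding the cubic form $c_i(u+\delta)$ in $\delta$ shows that the right-hand side equals $c_i(\delta)$. By (11),
$$\langle B_lz(u),z(u')\rangle=-\tfrac12\big\langle B_l(z(u')-z(u)),\,z(u')-z(u)\big\rangle.$$

Now fix $u$, replace $\delta$ by $t\delta$ in (13), divide by $t^3$, and let $t\downarrow0$. We obtain
$$c_i(\delta)=-\frac12\sum_{l=1}^r\langle\nabla\mu_{il}(u),\delta\rangle\,\big\langle B_l\nabla z(u)\delta,\nabla z(u)\delta\big\rangle,\qquad\delta\in\mathbb R^k.$$
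This is a representation (10). Hence $r\ge n^2/27$. □

**Remark 3.1** Apart from the estimate $r\le\dim\Lambda(z^0)+1$, the proof uses only the shape of (8). It therefore also shows that any expression for $\chi$ as a minimum, over the fibres of a polyhedral cone, of a finite maximum of quadratic forms needs at least $n^2/27$ forms. The number of auxiliary variables is irrelevant.

## 4 Descriptions by Few Quadratic Forms

The usual reduction of a polynomial inequality to quadratic ones spends a constraint on every multiplication. The next lemma avoids this. The quadratic form in its proof comes from the classical tridiagonal inverse of the covariance matrix of a Gauss–Markov chain.

**Lemma 4.1** *For every polynomial $P$ on $\mathbb R^\nu$ there are polynomials $A_0,A_1^\pm,\dots,A_\nu^\pm$ of degree at most two in finitely many variables $\eta$ such that*
$$P(u)=\min_\eta\Big\{A_0(\eta)+\sum_{i=1}^\nu\Big(\frac{A_i^+(\eta)}{1+u_i}+\frac{A_i^-(\eta)}{1-u_i}\Big)\Big\},\qquad u\in(-1,1)^\nu.\tag{14}$$
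*The minimum is attained at a point that depends polynomially on $u$.*

*Proof* Representations in disjoint sets of variables can be added. So it suffices to treat a monomial $\gamma a_1\cdots a_k$, where each $a_l$ is one of the $u_i$. Put $b_0=1$, $b_l=a_1\cdots a_l$ and $e_l=\eta_{l-1}-a_l\eta_l$. Consider
$$H=\sum_{l=1}^k\frac{e_l^2}{1-a_l^2}+\Big(\eta_k+\frac\gamma2\Big)^2-2\eta_0+1.$$
This expression has the form required in (14), because
$$\frac{e_l^2}{1-a_l^2}=\frac{(\eta_{l-1}+\eta_l)^2}{2(1+a_l)}+\frac{(\eta_{l-1}-\eta_l)^2}{2(1-a_l)}-\eta_l^2.$$
We have the telescoping identities
$$\eta_0=\sum_{l=1}^kb_{l-1}e_l+b_k\eta_k,\qquad\sum_{l=1}^k(1-a_l^2)b_{l-1}^2=1-b_k^2.$$
Completing squares with their help gives
$$H=\gamma b_k+\sum_{l=1}^k\frac{\big(e_l-(1-a_l^2)b_{l-1}\big)^2}{1-a_l^2}+\Big(\eta_k+\frac\gamma2-b_k\Big)^2.$$
Setting the squares equal to zero determines $\eta_k,\dots,\eta_0$ successively as polynomials in $u$. □

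**Lemma 4.2** *Let $Z\subset\mathbb R^d$ be nonempty, compact and semialgebraic. There are a compact box $U$ of points $u=(\zeta,\vartheta,\beta)\in\mathbb R^d\times\mathbb R^{d+1}\times\mathbb R$ and polynomials $P_1,\dots,P_{d+2}$ such that*
$$\operatorname{dist}(\zeta,Z)\le\max_i|P_i(u)|\qquad\text{on }U,$$
*and every $\zeta\in Z$ extends to a common zero of the $P_i$ in $U$.*

*Proof* We use three known results.

(i) A closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities [19, Theorem 2.7.2].

(ii) For an irreducible variety $Y$ over $\mathbb R$ there are a smooth variety $X$ and a projective birational morphism $X\to Y$ that is an isomorphism over the smooth locus of $Y$ [15].

(iii) A smooth variety of dimension $k$ is Zariski locally isomorphic to an open subset of a hypersurface $\{g=0\}$ in affine $(k+1)$-space on which $\nabla g\ne0$ [20, I.3.14 and I.3.24].

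A compact set $\{\zeta:g_l(\zeta)\ge0\text{ for all }l\}$ from (i) is the projection of the real points of $\{(\zeta,t):t_l^2=g_l(\zeta)\text{ for all }l\}$. This variety has dimension $d$, and its set of real points is compact. Apply (ii) to its irreducible components, then to the components of their singular loci, and so on. The dimension drops at each stage. Projective morphisms are proper, so the new varieties also have compact sets of real points.

Thus $Z$ is a finite union of images of compact sets $X(\mathbb R)$ under morphisms into affine $d$-space, where each $X$ is smooth and $\dim X\le d$.

Apply (iii) at a real point of $X$. Move this point to $\vartheta=0$ and, if needed, add unused variables so that $\vartheta\in\mathbb R^{d+1}$. Locally the morphism is $a(\vartheta)/b(\vartheta)$, where $a$ is a polynomial map and $b$ is a polynomial with $b(0)\ne0$. It sends all real zeros of $g$ near $0$ into $Z$.

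Since $\nabla g(0)\ne0$, every $\vartheta$ in a small cube about $0$ lies within $O(|g(\vartheta)|)$ of such a zero. Hence, on that cube and for all $\zeta$,
$$\operatorname{dist}(\zeta,Z)\le c\max\{|g(\vartheta)|,\ |b(\vartheta)\zeta-a(\vartheta)|_\infty\}.\tag{15}$$
Rescale the cube to $[-1,1]^{d+1}$. By compactness, finitely many such charts $(g^k,a^k,b^k)$, $k=1,\dots,k_0$, produce all points of $Z$.

Let $p_k(\beta)$ be the Lagrange interpolation polynomials with nodes $1,\dots,k_0$. As the $P_i$, take
$$P_1=\prod_k(\beta-k),\qquad P_2=\sum_kp_k(\beta)g^k(\vartheta),$$
and the $d$ components of $\sum_kp_k(\beta)(b^k(\vartheta)\zeta-a^k(\vartheta))$. Let $U$ be the product of a cube containing $Z$ with $[-1,1]^{d+1}\times[0,k_0+1]$.

On $U$, the distance from $\beta$ to the nearest node is $O(|P_1|)$. Moving $\beta$ to that node changes each $P_i$ by $O(|P_1|)$. So (15) gives the required estimate once the $P_i$ are multiplied by a constant. The assertion about common zeros holds by construction. □

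Let $\Delta=\{w\in\mathbb R^N_+:\sum w_i=1\}$ be the unit simplex.

**Lemma 4.3** *Let $Z$ be as in Lemma 4.2 and let $r=2(d+2)(4d+5)$. There are an integer $N$, a linear map $\pi:\mathbb R^N\to\mathbb R^d$ and quadratic forms $R_1,\dots,R_r$ such that $R=\max\{0,R_1,\dots,R_r\}$ satisfies*

1. *$Z=\pi(\{w\in\Delta:R(w)=0\})$;*
2. *$\operatorname{dist}(\pi w,Z)\le R(w)$ for all $w\in\Delta$.*

*If only the first property is required, $r=4d+5$ suffices.*

*Proof* After an affine change of variables, the box in Lemma 4.2 is $[-\frac12,\frac12]^\nu$ with $\nu=2d+2$, and $\zeta$ is an affine function of $u$. For each of the $2(d+2)$ polynomials $P=\pm P_l$, take a representation (14) with its own variables $\eta$. Introduce further variables $s_i^\pm$ and the $2\nu+1=4d+5$ polynomials of degree at most two
$$A_0(\eta)+\sum_i(s_i^++s_i^-),\qquad A_i^\pm(\eta)-(1\pm u_i)s_i^\pm.\tag{16}$$

If all of them are at most $\varepsilon\ge0$, then (14) gives $P(u)\le(1+4\nu)\varepsilon$. Conversely, suppose $P(u)\le0$. Take the minimizer $\eta$ in (14) and put $s_i^\pm=A_i^\pm(\eta)/(1\pm u_i)$. Then all the polynomials (16) are nonpositive, and these values of $\eta$ and $s$ stay in a fixed box.

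The product of all the boxes is the image of a simplex $\Delta$ under a linear map that sends vertices to vertices. Substitute this map into $\zeta$ and into (16), homogenize by $\sum w_i$, and multiply the quadratic forms by $1+4\nu$. Both properties follow from Lemma 4.2.

For the last assertion, apply the same construction to the single polynomial $P=\sum P_l^2$. □

**Theorem 4.1** *Let $g$ be tame on a polyhedral cone $X\subset\mathbb R^n$, $X\ne\{0\}$. There is a function $\Psi$ on some $\mathbb R^n\times\mathbb R^N_+$, equal to the maximum of $8n^2+44n+54$ quadratic forms, such that*
$$g(x)=\min_{w\ge0}\Psi(x,w),\qquad x\in X.$$
*The minimum is attained at a point with $|w|\le|x|$, and $\Psi(0,w)>0$ for all nonzero $w\ge0$.*

*Proof* Apply Lemma 4.3, with $d=n+1$, to $Z=\{(e,g(e)):e\in X,\ |e|=1\}$. Then $r=8n^2+42n+54$. Write $\pi w=(a(w),b(w))\in\mathbb R^n\times\mathbb R$ and $\sigma=\sum w_i$. Put
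$$\Psi(x,w)=\sigma b(w)+M|x-a(w)|^2+M\varepsilon,\qquad\varepsilon=\max\{\sigma|x-a(w)|_\infty,\ R(w)\}.\tag{17}$$
For $w\ge0$, this is a maximum of $r+2n$ quadratic forms.

Let $x\in X$ and $\sigma>0$. Lemma 4.3, applied to $w/\sigma$, gives a unit vector $e\in X$ with
$$|a(w)-\sigma e|\le R(w)/\sigma,\qquad|b(w)-\sigma g(e)|\le R(w)/\sigma.$$
Put $x'=\sigma e$. Since $R(w)=O(\sigma^2)$, there is a constant $c$, independent of $x$ and $w$, such that
$$g(x')\le\sigma b(w)+\varepsilon,\qquad\sigma|x-x'|\le c\varepsilon,\qquad|x-x'|^2\le2|x-a(w)|^2+c\varepsilon.$$
By (7), $g(x)\le g(x')+c_0(2\sigma+|x-x'|)|x-x'|$. Hence, for a sufficiently large constant $M$,
$$\Psi(x,w)\ge g(x)+|x-x'|^2.$$
In particular, $\Psi(0,w)\ge\sigma^2$. For $w=0$ and $M\ge c_0$ we have $\Psi(x,0)=M|x|^2\ge g(x)$, with equality at $x=0$.

Finally, let $x\in X\setminus\{0\}$ and $e=x/|x|$. Choose $w^e\in\Delta$ with $\pi w^e=(e,g(e))$ and $R(w^e)=0$. Then $w=|x|w^e$ satisfies $\Psi(x,w)=g(x)$ and $|w|\le|x|$. □

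## 5 Problems with Prescribed Directional Derivatives

A *branch* is a function
$$\Phi(x,w)=\max_l\{\ell_l(x)+Q_l(x,w)\},\qquad w\in\mathbb R^N_+,$$
with finitely many linear forms $\ell_l$ and quadratic forms $Q_l$, such that $\Phi(0,w)>0$ for $w\ne0$. The functions $\ell_l+Q_l$ are its *pieces*.

Given branches $\Phi_1,\dots,\Phi_{k_0}$, we may assume that they have the same number $l_0$ of pieces and the same variables. To arrange this, repeat pieces, and add the sum of squares of the missing variables to every piece of a branch. With the interpolation polynomials $p_k$ for the nodes $1,\dots,k_0$, consider the polynomial problem in $y=(w,\beta,\tau)$:
$$\begin{gathered}\tau\to\min,\qquad w\ge0,\qquad\prod_{k=1}^{k_0}(\beta-k)=0,\\ \sum_{k=1}^{k_0}p_k(\beta)\big(\ell_{kl}(x)+Q_{kl}(x,w)\big)\le\tau,\qquad l=1,\dots,l_0.\end{gathered}\tag{18}$$

**Lemma 5.1** *Problem (18) is inf-compact, and $\varphi(x)=\min_k\min_{w\ge0}\Phi_k(x,w)$. Its solutions at $x=0$ are the points $(0,k,0)$. At each of them MFCQ holds and $\dim\Lambda(z^0)=l_0-1$. The condition $SSOSC_{\bar x}$ holds at $(0,k,0)$ if and only if*
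$$\max\{Q_{kl}(0,w):\ l\text{ maximizes }\ell_{kl}(\bar x)\}>0\qquad\text{for all nonzero }w\ge0.\tag{19}$$

*Proof* The formula for $\varphi$ is immediate. For some $\gamma>0$,
$$\Phi_k(x,w)\ge\gamma|w|^2-c|x|(1+|x|+|w|).$$
This gives inf-compactness and the description of $\omega(0)$.

At a solution, the $y$-gradients of the constraints are the vectors $-e_{w_i}$, a nonzero multiple of $e_\beta$, and $l_0$ copies of $-e_\tau$. Thus *MFCQ* holds. The multipliers of the last $l_0$ constraints range over the unit simplex, and all other multipliers vanish.

The set $\Lambda^2(z^0;\bar x)$ is the face spanned by the indices that maximize $\ell_{kl}(\bar x)$. The critical cone is $\{\bar w\ge0,\ \bar\beta=\bar\tau=0\}$. Hence (2) becomes (19). □

**Theorem 5.1** *For every cellular pair $(\psi_1,\psi_2)$ on $\mathbb R^n$ there is a polynomial problem with the following properties:*

1. *At every $y^0\in\omega(0)$, MFCQ holds, $SSOSC_{\bar x}$ holds for all $\bar x$, and $\dim\Lambda(z^0)<8(n+3)^2$.*
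2. *For every $\bar x$ there is $t_0>0$ such that*
$$\varphi(t\bar x)=t\psi_1(\bar x)+\tfrac12t^2\psi_2(\bar x),\qquad0\le t\le t_0.\tag{20}$$

*If $\psi_1$ is linear and $\psi_2$ is tame on $\mathbb R^n$, one can also arrange that $\omega(0)$ is a single point and that $\varphi=\psi_1+\frac12\psi_2$ everywhere.*

*Proof* Subdivide the partition so that all cells are relative interiors of simplicial cones. Fix $M\ge1+\sup_{|x|=1}|\psi_2(x)|$. For a cell $C\ne\{0\}$, choose linear coordinates $\xi$ on $\mathbb R^n$ in which
$$C=\{\xi_1>0,\dots,\xi_j>0,\ \ \xi_{j+1}=\dots=\xi_n=0\}.$$
Let $\ell_C$ be a linear form equal to $\psi_1$ on $\overline C$. By (7), the restriction of $\psi_2/2$ to $C$ extends to a tame function on $\overline C$. Let $\Psi_C$ be the function that Theorem 4.1 assigns to this extension. Define the branch
$$\Phi_C=\ell_C(x)+\max\Big\{\Psi_C(x,w),\ \ \max_{i\le j}\big(-\kappa\xi_i+|w|^2+M|x|^2\big),\ \ \max_{i>j}\big(\kappa|\xi_i|+|w|^2-M|x|^2\big)\Big\}.$$
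The function $\psi_1-\ell_C$ is Lipschitz and vanishes on $\overline C$. We can therefore take $\kappa$ so large that, at every $x\notin\overline C$, some piece in the last two groups has linear part greater than $\psi_1(x)$.

Form problem (18) from these branches. Each has at most $8n^2+46n+54<8(n+3)^2$ pieces. For any $\bar x$, the maximizing indices in (19) include either all pieces of $\Psi_C$, which share one linear part, or a piece whose quadratic part at $x=0$ is $|w|^2$. Thus (19) holds, and Lemma 5.1 gives the first assertion.

Put $\psi=\psi_1+\frac12\psi_2$. Fix $\bar x\ne0$ and let $x=t\bar x$ with $t>0$ small. There are three cases for a cell $C$.

- If $\bar x\notin\overline C$, then $\Phi_C(x,w)\ge\psi_1(x)+\gamma t-M|x|^2\ge\psi(x)$, where $\gamma>0$ does not depend on $t$ or $w$.
- If $\bar x\in\overline C\setminus C$, then $\xi_i=0$ for some $i\le j$. Hence $\Phi_C(x,w)\ge\psi_1(x)+M|x|^2\ge\psi(x)$.
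- If $\bar x\in C$, then $\Phi_C(x,w)\ge\ell_C(x)+\Psi_C(x,w)\ge\psi(x)$. Take a minimizer $w$ of $\Psi_C(x,\cdot)$ with $|w|\le|x|$. At this point the second group is at most $-\gamma t+O(t^2)$ for some $\gamma>0$, and the third is at most $(1-M)|x|^2$. Neither exceeds $\psi_2(x)/2$, so $\min_w\Phi_C(x,w)=\psi(x)$.

This proves (20). For the last assertion, apply Theorem 4.1 to $\psi_2/2$ on $X=\mathbb R^n$ and use the single branch $\psi_1+\Psi$. □

Let $\rho(n)$ be the least integer with the following property. For every problem with $n$ parameters and admissible set $E$, there is a problem for which all directions in $E$ are admissible, $\varphi'(0;\cdot)$ and $D^2_+\varphi(0;\cdot)$ are unchanged on $E$, and $\dim\Lambda(z^0)\le\rho(n)$ at all solutions.

**Corollary 5.1** *For all $n\ge1$,*
$$\frac{n^2}{27}-1\le\rho(n)<8(n+3)^2.$$

*Proof* The upper bound follows from Lemma 2.2 and Theorem 5.1. For $n\ge3$, Theorem 5.1 realizes the pair $(0,\chi)$ with $E=\mathbb R^n$, and Theorem 3.1 applies to every problem that reproduces it. For $n\le2$ the lower bound is negative. □

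The next result shows that Theorem 3.1 fails for large $n$ if $RMF_{\bar x}$ is omitted.

**Proposition 5.1** *For every cellular pair there is a polynomial problem that satisfies (20) and, at every $y^0\in\omega(0)$, satisfies $SSOSC_{\bar x}$ for all $\bar x$ and $\dim\Lambda(z^0)\le8n+8$.*

*Proof* In the proof of Theorem 4.1, use the $4n+9$ forms given by the last assertion of Lemma 4.3. Omit $R$ from (17), and restrict $w$ to the cone $\{w\ge0:R(w)=0\}$. On this cone $\pi w\in\sigma Z$, so that proof applies unchanged. Now $\Psi$ has $2n$ pieces, and the branches in Theorem 5.1 have at most $4n$ pieces.

Impose the restrictions on $w$ by adding to (18) the constraints
$$\sum_kp_k(\beta)R_{kl}(w)\le0,\qquad l=1,\dots,4n+9.$$
Inf-compactness, the description of $\omega(0)$ and (20) follow as before.

The new constraints have zero gradients at the solutions. Thus the critical cones are unchanged, while $\Lambda$ and $\Lambda^2$ acquire a factor $\mathbb R_+^{4n+9}$. This gives $\dim\Lambda(z^0)\le8n+8$. At the $k$th solution, the supremum in (2) is $+\infty$ if some $R_{kl}(\bar w)>0$. Otherwise it is positive by the argument used for (19). □

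We now prescribe the set of admissible directions as well. No bound on the multiplier sets is claimed in this construction.

**Theorem 5.2** *Let $E\subset\mathbb R^n$, and let two real functions on $E$ be given. The following statements are equivalent:*

1. *$E$ is the admissible set of a problem, and the two functions are $\varphi'(0;\cdot)$ and $D^2_+\varphi(0;\cdot)$ on $E$.*
2. *$E$ is facial, and the two functions are the restrictions of a cellular pair.*
3. *$E$ is the admissible set of a polynomial problem, and the two functions are $\varphi'(0;\cdot)$ and $\varphi''(0;\cdot)$ on $E$.*

*Proof* Clearly 3 implies 1, and Lemmas 2.1 and 2.2 show that 1 implies 2. Assume 2, with $E$ given by (6), and start from the branches of Theorem 5.1.

First we confine $SSOSC_{\bar x}$ to $S$. The complement of $S$ is a finite union of cones
$$O=\{x:\ell_1(x)>0,\dots,\ell_j(x)>0\},\qquad j\ge1.$$
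Choose $\kappa>0$ with $\kappa|x|_\infty>\psi_1(x)$ for $x\ne0$. For each $O$, add the branch
$$\Phi_O(x,w)=\kappa|x|_\infty+\max\{0,\ |w|^2-\ell_1(x),\ \dots,\ |w|^2-\ell_j(x)\},$$
written as a maximum of $2n(j+1)$ pieces. Since $\Phi_O\ge\kappa|x|_\infty$, relation (20) is preserved. For this branch, (19) holds exactly when $\bar x\notin O$. So the new problem (18) satisfies $SSOSC_{\bar x}$ at all solutions exactly when $\bar x\in S$.

Next we restrict $RMF_{\bar x}$. For each face $G$ of $K$, choose a linear form $\ell_G\le0$ on $K$ whose zero set in $K$ is $G$. Let $\Pi_G$ be the orthogonal projector with kernel $V_G$. Introduce a variable $u_G$ for each face $G\notin\mathcal G$, and add $\sum u_G^2$ to the objective. As new constraints, take homogeneous linear inequalities describing $x\in K$, together with
$$\ell_G(x)-|\Pi_Gx|^2\le0\qquad\text{for all faces }G,\tag{21}$$
$$\ell_G(x)-u_G^2\le0\qquad\text{for }G\notin\mathcal G,\tag{22}$$
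$$\ell_H(x)\pm u_G\le0\qquad\text{for }G\notin\mathcal G\text{ and faces }H\subsetneq G.\tag{23}$$
For $x\in K$, the choice $u=0$ satisfies these constraints. Hence $\varphi$ is unchanged on $K$, and (20) holds for $\bar x\in K$. The problem remains inf-compact, and $\Gamma(z^0;\bar x)\ne\varnothing$ exactly when $\bar x\in K$.

For $\bar x\in K$, the sets $\Lambda^2$ and $D$ are products of the old sets with new factors. The new factor of $\Lambda^2$ contains zero, which contributes $2|\bar u|^2$ to (2). When $\bar u=0$, every element of this factor contributes zero. So the validity of $SSOSC_{\bar x}$ is unchanged on $K$.

Let $\bar x\in\operatorname{ri}G_0$, where $G_0$ is a face of $K$. No old inequality is essentially active. A new inequality is essentially active exactly when its linear form in $x$ vanishes at $\bar x$. Indeed, if that form is negative, the linearized inequality is strict at $\bar u=0$. If it vanishes, the linearized inequality is either trivial or one of an opposite pair in (23).

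Denote by $e_G$ the coordinate vector of $u_G$, and by $e_*$ the last coordinate vector in (1). Apart from zero vectors, the system (1) consists of

- a nonzero multiple of $e_\beta$;
- the vectors $-2\langle x,\Pi_G\bar x\rangle e_*$ for $G\supset G_0$;
- the vectors $-2u_Ge_G$ for $G\supset G_0$, $G\notin\mathcal G$;
- the vectors $\pm e_G$ for $G\supsetneq G_0$, $G\notin\mathcal G$.

Its rank is constant near $z^0$ exactly when $G_0\in\mathcal G$ and $\Pi_G\bar x=0$ for all $G\supset G_0$. Since $V_{G_0}\subset V_G$ for these faces, the second requirement says that $\bar x\in V_{G_0}$. Therefore the admissible set is (6). □

**Example 5.1** Let $E=\mathbb R^3$ and $\varphi'(0;\cdot)=0$. The function $|x_1|^{3/2}|x|^{1/2}$ occurs as $\varphi''(0;\cdot)$. So does the function equal to $|x|^2$ on the open positive orthant and to zero elsewhere.

If the orthant is replaced by the circular cone $x_3>(x_1^2+x_2^2)^{1/2}$, the resulting function does not occur, because its jump would pass through an open cell. The continuous function $|x_1|^{1/2}|x|^{3/2}$ does not occur either. In any finite partition, it violates (7) on some open cell that meets or borders the plane $x_1=0$.

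## 6 Conclusions

For inf-compact problems with $C^2$ data, we have found all sets of directions on which $RMF_{\bar x}$ and $SSOSC_{\bar x}$ can hold together, and all pairs of functions that formulas (4) and (5) can produce there. No further property of this set, or of the two derivatives on it, follows from the hypotheses of [1, Theorem 4.1].

Every such pair can be reproduced under *MFCQ* and $SSOSC_{\bar x}$ with multiplier sets of dimension $O(n^2)$, although the number of variables may be large. This order cannot be lowered, even if the reproducing problem is only required to satisfy $RMF_{\bar x}$ and $SSOSC_{\bar x}$. Under $SSOSC_{\bar x}$ alone, dimension $O(n)$ suffices. The constants in Corollary 5.1 do not match, and we have not determined whether $\rho(n)/n^2$ has a limit.
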